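# Error Probability Bounds for Balanced Binary Relay Trees with One-Qubit Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study detection in a balanced binary relay tree whose links carry one qubit instead of one bit. The $N$ leaves are identical, conditionally independent binary sensors with Type I and Type II error probabilities $\alpha_0,\beta_0>0$ and margin $\eta=1-\alpha_0-\beta_0>0$. Every relay may apply its own arbitrary quantum channel, and the nodes share no prior entanglement. For fixed sensors, the least total error probability remains $2^{-\Theta(\sqrt N)}$. For weak sensors, we determine its exact limit. If $\alpha_0$ is bounded away from $0$ and $1$, $\eta\to0$, and $N\eta^2/(4\alpha_0(1-\alpha_0)\log_2N)\to s$, then the least sum of the two error probabilities converges to $1-\sqrt{1-e^{-s}}$. Reliable detection is therefore possible exactly when $\eta=\omega(\sqrt{\log N/N})$, whereas one-bit messages require $\eta=\Omega(N^{-0.306})$. The main step is to show that the largest fraction of the sensors' Fisher information that can reach the root is asymptotic to $1/\log_2N$.

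## I. Introduction

Consider a network that must decide between two hypotheses while passing only short messages. Two quantities describe what it loses against a centralized detector. One is the decay rate of its error probability for fixed sensors. The other is the weakest sensor quality at which the error probability still vanishes. With $N$ sensors, a centralized detector has exponential decay and tolerates any margin $\eta=\omega(N^{-1/2})$.

The balanced binary relay tree with one-bit messages was analyzed by Zhang, Pezeshki, Moran, Howard, and Chong [1], following [2]. They found that likelihood-ratio fusion gives error probability $2^{-\Theta(\sqrt N)}$. They also asked how fast the margin of "asymptotically crummy" sensors may shrink. Kanoria and Montanari [3] proved subexponential decay on regular trees for all one-bit rules and for a class of rules with larger alphabets.

For one-bit messages, the limits on improving [1] follow from the theory of probability amplification [4]–[7], because a deterministic strategy is a read-once formula. The order $\sqrt N$ is optimal. Moreover, if $\alpha_0$ is fixed, vanishing error requires $\eta=\Omega(N^{-\kappa})$ with $\kappa=\log_2(\sqrt5-1)\approx0.306$ [6], [7]. In particular, the sufficiency of $\eta=\omega(N^{-1/2})$, asserted in Proposition 10 of the arXiv version of [1], does not hold. The argument there iterates a squaring relation without squaring its constant factors. The order $\sqrt N$ for fixed sensors is unaffected.

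A link with two distinguishable states may also be used as a qubit, and earlier results point in both directions as to whether this helps. A read-once quantum formula that computes a Boolean function with bounded error on every input can be replaced by a classical one of the same size and depth [8]. Detection, however, requires correctness only under two input distributions. Aaronson and Drucker [9] showed that one qubit, rotated slightly after each coin toss, senses arbitrarily small biases. Their procedure is a tandem, and never merges two qubits that both carry accumulated evidence. Lossless merging is known when each hypothesis prescribes a pure state [10], [11], and the Fisher information of pure states can be compressed with classical side information [12]. Noisy classical sensors produce mixed states, to which these methods do not apply.

In this paper we determine how far qubit links improve the results of [1]. We allow all node-dependent quantum channels, without prior entanglement. For fixed sensors, qubits do not improve the order $\sqrt N$ (Theorem 1). The best tree delivers a fraction $(1+o(1))/\log_2N$ of the Fisher information (Theorem 2). For crummy sensors with $\alpha_0$ bounded away from $0$ and $1$, this gives the exact limit of the optimal error probability (Theorem 3). Qubits thus restore the exponent $1/2$ proposed in [1], with an unavoidable factor $\sqrt{\log N}$.

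Several ingredients come from earlier work. Representing qubit states by a hidden classical bit is Matsumoto's reverse estimation [13]. The product of the two logarithmic error probabilities is used in [3] and goes back to the length–width bound of [4]. The two quantum Fisher informations that we track are the extreme monotone metrics [14], and the larger one is used to limit purification in [15]. Showing that nearly lossless fusion forces a special form on the messages is in the spirit of [16], which treats classical reconstruction on trees.

Section II sets up the model, and Section III analyzes a single fusion. Section IV derives bounds at the fusion center. Section V gives the asymptotic rates, and Section VI concludes.

## II. Problem Formulation

The tree has height $h$ and $N=2^h$ leaves. Let $V_k$ be the set of nodes at level $k$, so that $V_0$ consists of the leaves and $V_h=\{o\}$ is the fusion center. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

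The sensors produce independent Bernoulli$(\theta)$ bits. Under $H_0$ we have $\theta=\theta_0=\alpha_0$, and under $H_1$ we have $\theta=\theta_1=1-\beta_0$. We assume $0<\theta_0<\theta_1<1$, and put
$$\eta=\theta_1-\theta_0,\qquad I(\theta)=\frac1{\theta(1-\theta)}.$$

In a *strategy*, each leaf encodes its bit in a qubit state. Each other node applies a channel (a completely positive trace-preserving map) from its two input qubits to one output qubit. The output of $o$ is measured to give the decision. These choices may depend on the node and on $N,\alpha_0,\beta_0$. All one-bit rules are special cases. A leaf's encoding can be absorbed into its parent's channel, so in converse arguments we assume that a leaf with bit $X$ sends $|X\rangle$.

Let $P_N$ be the sum of the Type I and Type II error probabilities of the decision, and let $P_N^*$ be its infimum over strategies. We ask:

- Can $P_N^*$ decay faster than $2^{-\Theta(\sqrt N)}$?
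- How much information about $\theta$ can reach the fusion center?
- What is the limit of $P_N^*$ when $\eta\to0$?

The state sent by a node with channel $\Phi$ is determined by those of its children:
$$\rho(\theta)=\Phi\big(\rho_1(\theta)\otimes\rho_2(\theta)\big).$$
When discussing one fusion, we use subscripts $1,2$ for the inputs and no subscript for the output. We write $\rho=(\mathbb 1+r\cdot\sigma)/2$, where the Bloch vector $r$ lies in the unit ball of $\mathbb R^3$, and set
$$D=1-|r|^2=4\det\rho.$$
Every string of sensor bits has positive probability. Hence a message that is pure ($D=0$) for one $\theta\in(0,1)$ does not depend on the sensors at all.

We use the following standard facts about the fidelity $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$; see [17]. It is multiplicative under tensor products and does not decrease under channels. For qubits, $F^2=(1+r\cdot r'+\sqrt{DD'})/2$. The least sum of error probabilities in testing $\rho$ against $\rho'$ is
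$$1-\tfrac12\|\rho-\rho'\|_1\ \ge\ 1-\sqrt{1-F^2},\tag{1}$$
with equality for pure states.

Finally, every channel from two qubits to one has the form $\Phi(\cdot)=\operatorname{Tr}_{\mathbb C^8}(W\cdot W^*)$, where $W:\mathbb C^4\to\mathbb C^2\otimes\mathbb C^8$ is an isometry.

## III. Evolution of the Messages

### A. Evolution of error probabilities

Suppose that a node has $\rho(\theta_0)\ne\rho(\theta_1)$. The line through the two Bloch vectors meets the unit sphere in two pure states $\psi^0,\psi^1$. With suitable labeling,
$$\rho(\theta_0)=(1-\alpha)\psi^0+\alpha\psi^1,\qquad\rho(\theta_1)=\beta\psi^0+(1-\beta)\psi^1,$$
where $\alpha,\beta>0$ and $\alpha+\beta<1$. The message can thus be prepared from a *hidden bit* with error pair $(\alpha,\beta)$. If the two states coincide, let $\psi^0=\psi^1$ be that state and put $\alpha=\beta=1/2$. Define
$$Q=\sqrt{\ln\alpha^{-1}\,\ln\beta^{-1}}.$$

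*Proposition 1:* At every non-leaf node, $Q\le\sqrt{Q_1^2+Q_2^2}+3$.

*Proof:* We may assume $Q>3$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the pair $x=(x_1,x_2)$ of hidden input bits. Let $R$ be the Bloch vector of $\Phi(\psi_1^{x_1}\otimes\psi_2^{x_2})$. Write the Bloch vectors of the output states $\psi^0,\psi^1$ as $\mathbf c-\mathbf d$ and $\mathbf c+\mathbf d$, so that $\mathbf c\perp\mathbf d$ and $|\mathbf c|^2+|\mathbf d|^2=1$.

Put $Y=R\cdot\mathbf d/|\mathbf d|^2$. Then $\mathbb E_0Y=2\alpha-1$ and $\mathbb E_1Y=1-2\beta$. Under either hypothesis, the component of $R$ orthogonal to $\mathbf d$ has mean $\mathbf c$. Hence $1\ge\mathbb E|R|^2\ge|\mathbf c|^2+|\mathbf d|^2\,\mathbb EY^2$, which gives $\mathbb EY^2\le1$. For $f=(1+Y)/2$ we obtain
$$\mathbb E_0f^2\le\alpha,\qquad\mathbb E_1(1-f)^2\le\beta.$$

Let $u=\ln\alpha^{-1}$, $w=\ln\beta^{-1}$, and $\tau=w/(u+w)$. For each $x$, either $f\ge\tau$ or $1-f\ge1-\tau$. Therefore
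$$\sum_x\min\Big\{\frac{\tau^3\mathbb P_0(x)}\alpha,\frac{(1-\tau)^3\mathbb P_1(x)}\beta\Big\}\le\frac{\tau\,\mathbb E_0f^2}\alpha+\frac{(1-\tau)\,\mathbb E_1(1-f)^2}\beta\le1.$$
Consider the test on $x$ that decides $H_1$ when the first entry attains the minimum. Its errors satisfy $\alpha'\le\alpha/\tau^3$ and $\beta'\le\beta/(1-\tau)^3$. Since $\ln(1+y)\le\sqrt y$,
$$\ln(1/\alpha')\ge u(1-3/Q)>0,\qquad\ln(1/\beta')\ge w(1-3/Q)>0.$$

The test is thus nonconstant. It is a likelihood-ratio test, so it is monotone in $x$. It must be AND, OR, or a copy of one bit. For AND, $\alpha'=\alpha_1\alpha_2$ and $\beta'\ge\max(\beta_1,\beta_2)$, so
$$\ln(1/\alpha')\ln(1/\beta')\le Q_1^2+Q_2^2.$$
The same bound holds for OR by symmetry, and trivially for a copy. Hence $(Q-3)^2\le Q_1^2+Q_2^2$. ∎

### B. Evolution of Fisher information

Now fix $\theta$, and let a dot denote $d/d\theta$. Define
$$S=|\dot r|^2+\frac{(r\cdot\dot r)^2}D,\qquad J=\frac{|\dot r|^2}D,$$
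with $S=J=0$ for a pure message. The quantity $S$ is the usual quantum Fisher information. It equals $\operatorname{Tr}\rho L^2$, where $L$ is the Hermitian solution of $\dot\rho=(\rho L+L\rho)/2$. The quantity $J\ge S$ is the right-logarithmic-derivative information. At a leaf sending $|X\rangle$,
$$S=J=I(\theta),\qquad D=4/I(\theta).\tag{2}$$

In the rest of this section, a *fusion* consists of a channel $\Phi$ and two pairs $(\rho_i,\dot\rho_i)$, such that the two inputs and the output all have $D>0$ and $\dot r\ne0$.

For a traceless Hermitian matrix $M=\mathbf u\cdot\sigma/2$, put $\|M\|_\rho^2=|\mathbf u|^2+(r\cdot\mathbf u)^2/D$. The corresponding inner product of $\dot\rho$ and $M$ is $\operatorname{Tr}(LM)$. Let $a,b$ be the least numbers with $-b\rho\le M\le a\rho$. Computing $\det(\rho+tM)$ in two ways gives
$$1-|r+t\mathbf u|^2=D(1+ta)(1-tb).\tag{3}$$
Consequently,
$$ab=|\mathbf u|^2/D,\qquad(a+b)^2=4\|M\|_\rho^2/D.\tag{4}$$
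From now on $a,b$ refer to $M=\dot\rho$, so that $ab=J$ and $(a+b)^2=4S/D$.

*Proposition 2:* Every fusion has weights $p_1,p_2\ge0$ with $p_1+p_2=1$ such that
$$T:=\frac{p_1^2}{S_1}+\frac{p_2^2}{S_2}\le\frac1S,\qquad p_i^2\,\frac SD\le\frac{S_i}{D_i}\quad(i=1,2).\tag{5}$$

*Proof:* Let $M_1=\Phi(\dot\rho_1\otimes\rho_2)$ and $M_2=\Phi(\rho_1\otimes\dot\rho_2)$. Set $p_i=\operatorname{Tr}(LM_i)/S$. These numbers sum to $1$ because $M_1+M_2=\dot\rho$. Suppressing tensor factors of the identity, put
$$c_i=p_iS/S_i,\qquad K=c_1L_1+c_2L_2,\qquad\Delta=LW-WK,\qquad\omega=\rho_1\otimes\rho_2.$$
We have $\operatorname{Re}\operatorname{Tr}(W^*LWL_i\omega)=p_iS$. Also $\operatorname{Tr}(\omega L_1L_2)=0$, since $\operatorname{Tr}\rho_iL_i=0$. Thus
$$\operatorname{Tr}(\Delta\omega\Delta^*)=S-2\sum_ic_ip_iS+\sum_ic_i^2S_i=S-S^2T.\tag{6}$$
The left side is nonnegative, which proves the first inequality.

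Positivity of $\Phi$ turns $-b_i\rho_i\le\dot\rho_i\le a_i\rho_i$ into $-b_i\rho\le M_i\le a_i\rho$. By (4), $\|M_i\|_\rho^2/D\le S_i/D_i$. The Cauchy–Schwarz inequality gives $p_i^2S\le\|M_i\|_\rho^2$, and the second inequality follows.

If one weight is negative, replace it by $0$ and the other by $1$. This decreases both absolute values and so preserves (5). ∎

We always use the weights constructed in this proof. Identity (6) holds for them whenever both are positive.

Next, let $Z_1,Z_2$ be independent mean-zero random variables, with $Z_i$ taking the values $a_i$ and $-b_i$. Then $\mathbb EZ_i^2=J_i$. Put
$$Z=Z_1+Z_2,\qquad J_+=J_1+J_2,\qquad\widehat R=r+Z\dot r/J_+.$$

*Proposition 3:* Every fusion satisfies
$$J_+-J\ \ge\ \frac{J_+}D\,\mathbb E\big(1-|\widehat R|\big)^2\ \ge\ 0.$$

*Proof:* By (3), $\psi_i=\rho_i+Z_i\dot\rho_i/J_i$ is a random pure state. It satisfies $\mathbb E\psi_i=\rho_i$ and $\mathbb E[Z_i\psi_i]=\dot\rho_i$. Hence the Bloch vector $R$ of $\Phi(\psi_1\otimes\psi_2)$ has $\mathbb ER=r$ and $\mathbb E[ZR]=\dot r$. Since $|R|\le1$,
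$$\mathbb E|\widehat R|\ge\mathbb E[R\cdot\widehat R]=|r|^2+|\dot r|^2/J_+=\mathbb E|\widehat R|^2.$$
It follows that $\mathbb E(1-|\widehat R|)^2\le1-\mathbb E|\widehat R|^2=D(1-J/J_+)$. ∎

### C. Nearly lossless fusions

For each fusion define
$$A=\sum_ip_i\ln\frac{2S_i}S,\qquad G=\sum_ip_i\ln\frac D{D_i}.$$
The first quantity measures the failure to double $S$. The second measures the increase in mixedness.

By (5), the numbers $c_i=p_iS/S_i$ satisfy $\sum_ip_ic_i\le1$. Omitting terms with $p_i=0$, we get
$$A\ \ge\ \sum_ip_i\ln(2p_i)+\sum_ip_i(c_i-1-\ln c_i).\tag{7}$$
Both sums are nonnegative. Thus $A\ge0$, and $A\to0$ forces $p_i\to1/2$ and $c_i\to1$. The second inequality in (5) gives
$$G\ \ge\ 2\sum_ip_i\ln p_i+\ln2-A\ \ge\ -\ln2-A.\tag{8}$$

*Proposition 4:* For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following hold for all fusions.

(a) If $A\le\delta$, then $G\ge-\varepsilon$.

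(b) If $A\le\delta$ and $G\le\delta$, then
$$J_1+J_2-J\ge\frac{1-\varepsilon}{4T},\qquad\frac1S-T\ge\frac{1-\varepsilon}{2J}.\tag{9}$$

The proof is in the Appendix. The first inequality in (9) explains the logarithm in our results. To pass on an amount $S$ of information, a node must spend about $S/4$ of the quantity $J$. The leaves supply only $NI(\theta)$ of it, and this supply must last for $h$ levels. The second inequality is needed to obtain the exact constant.

## IV. Bounds at the Fusion Center

### A. Error probability

**Theorem 1.** *For every strategy,*
$$\log P_N^{-1}\le\sqrt N\Big(\sqrt{\log\alpha_0^{-1}\,\log\beta_0^{-1}}+11\Big).$$

*Proof:* Let $Q^{(k)}$ be the maximum of $Q$ over $V_k$, and let $c=3/(\sqrt2-1)$. By Proposition 1, $Q^{(k)}+c\le\sqrt2\,(Q^{(k-1)}+c)$. Hence $Q^{(h)}\le\sqrt N(Q^{(0)}+c)$.

Any measurement at the root can be simulated from the root's hidden bit. If that bit has error pair $(\alpha,\beta)$, then $P_N\ge\alpha+\beta\ge e^{-Q^{(h)}}$. The claim follows because $c/\ln2<11$. ∎

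### B. Fisher information

Let $S_N^*(\theta)$ be the supremum of $S_o$ at $\theta$ over all strategies.

**Theorem 2.** *As $N\to\infty$, uniformly for $\theta$ in compact subsets of $(0,1)$,*
$$S_N^*(\theta)=(1+o(1))\,\frac{N\,I(\theta)}{\log N}.$$

*Proof of the upper bound:* Write $I=I(\theta)$, and consider a strategy with $S_o>0$.

We may assume that $\dot r\ne0$ at every node. To see this, replace each channel $\Phi$ by $(1-\zeta)\Phi+\zeta\Phi_0$, where $\Phi_0$ forwards its first input. Each $\dot r$ is then a polynomial in $\zeta$ that is nonzero at $\zeta=1$, and hence for all small $\zeta>0$. Moreover, $S_o$ is continuous at $\zeta=0$.

Follow a random path from the root to a leaf, moving from each node to its child $i$ with probability $p_i$. Let $m_v$ be the probability of visiting $v$, and define
$$x_k=\frac1{NI}\sum_{v\in V_k}J_v,\qquad z_k=NI\sum_{v\in V_k}\frac{m_v^2}{S_v}.$$
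Note that $z_{k-1}=NI\sum_{v\in V_k}m_v^2T_v$. By Propositions 2 and 3, $z_k$ is nondecreasing and $x_k$ is nonincreasing. Also $x_0=1$ and $z_h=NI/S_o$. We must show that $z_h\ge(1-o(1))h$, so we may assume $z_h\le h$.

*Step 1: Most fusions satisfy (9).* Give each non-leaf node $v$ the probability $m_v/h$, and write $\langle\cdot\rangle$ for the resulting average. The logarithms in $A$ and $G$ telescope along the path. Using (2),
$$\langle A\rangle=\frac{\ln z_h}h\le\frac{\ln h}h,\qquad\langle G\rangle=\frac{\ln(D_oI/4)}h\le\frac{\ln I}h.$$
Proposition 4(a) and (8) show that, for every $\varepsilon$ and its $\delta$, the negative part of $G$ satisfies
$$G^-\le\varepsilon+\Big(1+\frac{\ln2}\delta\Big)A.$$
Therefore $\langle G^-\rangle\to0$, and so $\langle|G|\rangle=\langle G\rangle+2\langle G^-\rangle\to0$. These limits are uniform over the strategies under consideration and over $\theta$ in a compact set.

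Fix $\varepsilon$, and call a node *good* if (9) holds there. Let $\nu_k$ be the sum of $m_v$ over the good nodes of $V_k$. Markov's inequality and Proposition 4(b) give $\sum_{k=1}^h\nu_k=(1-o(1))h$. By Cauchy–Schwarz,
$$\sum_{k=1}^h\nu_k^2\ge(1-o(1))h.\tag{10}$$

*Step 2: The loss at one level.* Sum (9) over the good nodes of $V_k$, weighting the second inequality by $m_v^2$. The other nodes contribute nonnegative amounts. By Cauchy–Schwarz,
$$x_{k-1}-x_k\ge\frac{1-\varepsilon}{4NI}\sum_{\rm good}\frac1{T_v}\ge\frac{(1-\varepsilon)\nu_k^2}{4z_{k-1}},\tag{11}$$
$$z_k-z_{k-1}\ge\frac{(1-\varepsilon)NI}2\sum_{\rm good}\frac{m_v^2}{J_v}\ge\frac{(1-\varepsilon)\nu_k^2}{2x_k}.\tag{12}$$

*Step 3: Summing over levels.* Define
$$\varphi(z)=\begin{cases}z_h,&0<z\le z_h/4,\\4(\sqrt{z_hz}-z),&z_h/4\le z\le z_h.\end{cases}$$
This function is nonnegative, nonincreasing, concave, and continuously differentiable. Direct substitution shows that
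$$\frac{\varphi(z)}{4z}-\frac{\varphi'(z)}2\ge1.$$
Concavity, (11), and (12) now give
$$\begin{aligned}x_{k-1}\varphi(z_{k-1})-x_k\varphi(z_k)&\ge(x_{k-1}-x_k)\varphi(z_{k-1})-x_k\varphi'(z_{k-1})(z_k-z_{k-1})\\&\ge(1-\varepsilon)\nu_k^2.\end{aligned}$$
Summing over $k$ and using (10), we obtain $z_h\ge x_0\varphi(z_0)\ge(1-\varepsilon-o(1))h$. Since $\varepsilon$ is arbitrary, the upper bound follows.

*Proof of the lower bound:* We construct a strategy tuned to a value $\bar\theta$. For large $h$, a leaf with bit $X$ sends $\cos\xi\,|0\rangle+\sin\xi\,|1\rangle$, where $|\xi|\le\pi/4$ and
$$\sin\xi\cos\xi=(X-\bar\theta)\sqrt{I(\bar\theta)/h}.$$
Put $|\pm\rangle=(|10\rangle\pm|01\rangle)/\sqrt2$. Every other node uses the channel with Kraus operators
$$|0\rangle\langle00|+|1\rangle\langle+|,\qquad|0\rangle\langle-|,\qquad|0\rangle\langle11|.\tag{13}$$
On states with at most one excitation, this is a balanced beam splitter with one output discarded.

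The state at level $k$ has the form $\begin{pmatrix}1-y_k&t_k\\t_k&y_k\end{pmatrix}$, and (13) gives
$$y_{k+1}=y_k(1-y_k)+t_k^2,\qquad t_{k+1}=\sqrt2\,t_k(1-y_k).\tag{14}$$
If $\theta-\bar\theta\to0$, the initial values are
$$t_0=(\theta-\bar\theta)\sqrt{I(\bar\theta)/h},\qquad y_0=\mathbb E\sin^2\xi=(1+o(1))/h.$$

Let $\bar y_0=y_0$ and $\bar y_{k+1}=\bar y_k(1-\bar y_k)$. Then $1/\bar y_{k+1}-1/\bar y_k=1/(1-\bar y_k)=1+O(1/h)$. Hence, whenever $k/h\to1$,
$$\prod_{l<k}(1-\bar y_l)=\frac{\bar y_k}{\bar y_0}\to\frac12.\tag{15}$$
At $\theta=\bar\theta$ we have $t_k=0$ and $y_k=\bar y_k$. Differentiating (14) gives $\dot t_h=(\frac12+o(1))\sqrt{NI(\theta)/h}$. Therefore
$$S_o\ge|\dot r|^2\ge4\dot t_h^{\,2}=(1+o(1))NI(\theta)/h.\qquad∎$$

## V. Asymptotic Rates

### A. Fixed sensors

*Corollary 1:* If $\alpha_0,\beta_0>0$ are fixed and $\alpha_0+\beta_0<1$, then $\log(1/P_N^*)=\Theta(\sqrt N)$.

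*Proof:* Theorem 1 gives the upper bound. For the lower bound, use the one-bit likelihood-ratio rule, and let $\ell_k$ be its error sum at level $k$. It is known that $\ell_k\to0$ [2], and that $\ell_{k+2}\le2\ell_k^2$ for all large $k$ [1, Section III and Proposition 4]. Iterate $2\ell_{k+2}\le(2\ell_k)^2$ from two consecutive large levels at which $\ell_k<1/2$. ∎

### B. Crummy sensors

Now let $\alpha_0$ and $\beta_0$ depend on $N$, and write $\eta_N=1-\alpha_0-\beta_0$.

**Theorem 3.** *Suppose that $\alpha_0$ stays in a compact subset of $(0,1)$, that $\eta_N\to0$, and that*
$$\frac{N\eta_N^2}{4\alpha_0(1-\alpha_0)\log N}\to s\in[0,\infty].$$
*Then*
$$P_N^*\to1-\sqrt{1-e^{-s}}.$$

*Proof of the lower bound:* There is nothing to prove for $s=\infty$. Otherwise, fix a large power of two $n=2^j$, and consider any of the $n$ nodes at level $h-j$.

As $\theta$ varies, the point $(r,\sqrt D)$ moves on the unit sphere of $\mathbb R^4$ with speed $\sqrt S$. The fidelity of two states is the cosine of half the angle between their points. Applying Theorem 2 to the subtree of this node gives
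$$\arccos F\big(\rho(\theta_0),\rho(\theta_1)\big)\le\frac12\int_{\theta_0}^{\theta_1}\sqrt S\,d\theta\le\sqrt{s/n}+o(1),$$
uniformly over strategies. By multiplicativity and monotonicity, the squared fidelity at the root is at least $\cos^{2n}\sqrt{s/n}-o(1)$. Apply (1), let $N\to\infty$, and then let $n\to\infty$. Since $\cos^{2n}\sqrt{s/n}\to e^{-s}$, the lower bound follows.

*Proof of the upper bound:* The case $s=0$ is trivial, so first let $0<s<\infty$. Put
$$\bar\theta=\frac{\theta_0+\theta_1}2,\qquad s_N=\frac{N\eta_N^2I(\bar\theta)}{4h}\to s,\qquad j=\Big\lfloor\frac{\log h}2\Big\rfloor,\qquad n=2^j.$$
Use the strategy of Section IV-B up to level $h-j$.

Under the two hypotheses, $t_0=\mp\sqrt{s_N/N}$. By (14), $t_k^2\le s_N2^{k-h}$. The map $y\mapsto y(1-y)$ is $1$-Lipschitz on $[0,1]$, so
$$|y_k-\bar y_k|\le\sum_{l<k}t_l^2\le s_N2^{k-h}.$$
These differences sum to $O(1/n)$ over $k<h-j$. Thus (15), at $k=h-j$, remains true with $y_l$ in the product in place of $\bar y_l$. It follows that
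$$t:=t_{h-j}=\mp\big(\tfrac12+o(1)\big)\sqrt{s/n}.\tag{16}$$

Next we show that the messages at this level are nearly pure. The quantity $w_k=y_k-t_k^2$ is nonnegative, and (14) gives $w_{k+1}\le w_k+4y_kt_k^2$. We have $w_0=O(1/h)=O(1/n^2)$. For $k<h-j$ we also have $y_k=O(1/n)$ and $\sum_kt_k^2=O(1/n)$. Hence $w_{h-j}=O(1/n^2)$.

Each message is therefore within trace distance $O(n^{-3/2})$ of the pure state $\sqrt{1-t^2}\,|0\rangle+t|1\rangle$. Replacing all $n$ messages by these pure states changes the final error probabilities by $o(1)$. By (16), the pure states for the two hypotheses have inner product $1-(s/2+o(1))/n$.

On the last $j$ levels, use the pure-state merging of [10], [11]. The two possible joint inputs of a node span a two-dimensional subspace, and the node maps this subspace isometrically onto its output qubit. Inner products multiply, so the inner product at the root tends to $e^{-s/2}$. The equality case of (1) gives $P_N\to1-\sqrt{1-e^{-s}}$.

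Finally, let $s=\infty$. Each leaf may replace its bit, with a chosen probability, by an independent Bernoulli$(\bar\theta)$ bit. This preserves $\bar\theta$ and reduces $\eta_N$ by any desired factor. The preceding bound therefore applies with every finite value of $s$, and $P_N^*\to0$. ∎

The proof applies equally along any subsequence of tree heights, which yields the threshold.

*Corollary 2:* Suppose that $\alpha_0$ stays in a compact subset of $(0,1)$ and $\eta_N\to0$. Then $P_N^*\to0$ if and only if $\eta_N=\omega(\sqrt{\log N/N})$, and $P_N^*\to1$ if and only if $\eta_N=o(\sqrt{\log N/N})$.

*Remark:* The logarithm is a cost of the balanced architecture. In a tandem, one can follow [9] and rotate a single qubit through the angle $\pi(X-\bar\theta)/(2N\eta_N)$ for each sensor bit $X$. The total angle has mean $\mp\pi/4$ and variance $O(1/(N\eta_N^2))$. So $\eta_N=\omega(N^{-1/2})$ suffices there.

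## VI. Conclusion

We have determined what one-qubit links, without prior entanglement, add to a balanced binary relay tree. For fixed sensors the error probability remains $2^{-\Theta(\sqrt N)}$. For crummy sensors with $\alpha_0$ bounded away from $0$ and $1$, the critical margin falls to $\sqrt{\log N/N}$, and we have found the limiting error probability throughout the critical range. The single channel (13), used on all but the top $O(\log\log N)$ levels, is asymptotically as good as any node-dependent strategy.

Our proofs use the geometry of the Bloch ball, and they leave several questions open. What replaces the factor $\log N$ for messages of dimension $d>2$? Does prior entanglement between the relays change either rate? How much link noise can the quantum advantage withstand?

## Appendix: Proof of Proposition 4

Suppose that the proposition fails for some $\varepsilon$. Then there is a sequence of counterexamples with $A\to0$ and $\limsup G\le0$. We reach a contradiction by finding a subsequence along which
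$$G\to0,\qquad\liminf T(J_+-J)\ge\tfrac14,\qquad\liminf J(1/S-T)\ge\tfrac12.\tag{17}$$
We pass to subsequences freely.

Multiply all derivatives in each fusion by a common factor so that $S=1$. This does not affect $A$, $G$, or (17). By (7), $p_i\to1/2$, $c_i\to1$, $S_i\to1/2$, and $T\to1$.

Choose the output basis so that
$$\rho=\begin{pmatrix}1-\lambda&0\\0&\lambda\end{pmatrix},\qquad L=\begin{pmatrix}-\lambda q/(1-\lambda)&g\\g&q\end{pmatrix},\qquad0<\lambda\le\tfrac12,\quad g\ge0.$$
Write $\rho_i$ and $c_iL_i$ in the same way, with parameters $\lambda_i,g_i,q_i$. Then
$$g^2+\frac{\lambda q^2}{1-\lambda}=1,\qquad g_i^2+\frac{\lambda_iq_i^2}{1-\lambda_i}\to\frac12.\tag{18}$$
Let $\omega_{xy}$ be the diagonal entries of $\omega$. Identity (6) reads
$$1-T=\sum_{x,y\in\{0,1\}}\omega_{xy}\,\big\|\Delta|xy\rangle\big\|^2\to0.\tag{19}$$

By (5), $D_i/D\le2+o(1)$. Since $\limsup G\le0$, these ratios are also bounded away from zero. As $D=4\lambda(1-\lambda)$, we may assume that $\lambda_i/\lambda\to\gamma_i\in(0,\infty)$. We may also assume that $\lambda$ converges, that $W$ converges to an isometry $U$, and that
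$$g\to\bar g,\qquad g_i\to\bar g_i,\qquad\sqrt\lambda\,q\to u,\qquad\sqrt\lambda\,q_i\to u_i.$$

*Step 1: The states become pure.* Suppose that $\lambda$ has a positive limit. Then so does every $\omega_{xy}$, and $L,K$ converge to matrices $\bar L,\bar K$. By (19), $\bar LU=U\bar K$. Thus every eigenvalue of $\bar K$ is one of the two eigenvalues of $\bar L$.

However, the limit of each $c_iL_i$ has mean $0$ and variance $1/2$ in the limiting input state, so it has two distinct eigenvalues. Hence $\bar K$ has at least three, a contradiction. We conclude that $\lambda\to0$. It follows that $D_i/D\to\gamma_i$ and, since $\limsup G\le0$, that $\gamma_1\gamma_2\ge1$.

*Step 2: The limiting isometry.* Let $\Pi=|1\rangle\langle1|\otimes\mathbb 1$ on $\mathbb C^2\otimes\mathbb C^8$. We have $\lambda=\sum\omega_{xy}\|\Pi W|xy\rangle\|^2$. Hence $\|\Pi W|00\rangle\|=O(\sqrt\lambda)$, and $U|00\rangle=|0\rangle\otimes\phi$ for a unit vector $\phi$. The same identity gives
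$$\gamma_1\big\|\Pi U|10\rangle\big\|^2+\gamma_2\big\|\Pi U|01\rangle\big\|^2\le1.\tag{20}$$

By (19), $\sqrt\lambda\,\Delta|10\rangle$ and $\sqrt\lambda\,\Delta|01\rangle$ tend to zero. Since $\sqrt\lambda\,L\to u\Pi$,
$$u\,\Pi U|10\rangle=u_1U|10\rangle,\qquad u\,\Pi U|01\rangle=u_2U|01\rangle.\tag{21}$$
Also $\Delta|00\rangle\to0$, while $(\mathbb 1-\Pi)LW|00\rangle\to0$ and $K|00\rangle\to\bar g_1|10\rangle+\bar g_2|01\rangle$. Thus
$$\bar g_1U|10\rangle+\bar g_2U|01\rangle\ \text{ lies in the range of }\Pi.\tag{22}$$

Suppose that $u\ne0$. By (21), $U|10\rangle$ is an eigenvector of $\Pi$. If its eigenvalue were $0$, then $u_1=0$, and (18) would give $\bar g_1^2=1/2$. But taking its inner product with the vector in (22) would give $\bar g_1=0$. The eigenvalue is therefore $1$, and the same holds for $U|01\rangle$. Now (20) gives $\gamma_1+\gamma_2\le1$, contradicting $\gamma_1\gamma_2\ge1$.

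Hence $u=0$. By (21) and (18), $u_1=u_2=0$, $\bar g=1$, and $\bar g_i=1/\sqrt2$. Since $q\,\Pi W|00\rangle\to0$, we have $LW|00\rangle\to|1\rangle\otimes\phi$. Together with $\Delta|00\rangle\to0$, this gives $U|+\rangle=|1\rangle\otimes\phi$.

Because $U|-\rangle\perp U|+\rangle$, both squared norms in (20) equal $(1+\|\Pi U|-\rangle\|^2)/2$. Since $\gamma_1+\gamma_2\ge2\sqrt{\gamma_1\gamma_2}\ge2$, we must have $\gamma_1=\gamma_2=1$ and $\Pi U|-\rangle=0$. In particular, $G\to0$, which is the first claim in (17). We have also shown that
$$U|00\rangle=|0\rangle\otimes\phi,\qquad U|+\rangle=|1\rangle\otimes\phi,\qquad U|-\rangle=|0\rangle\otimes\chi,\tag{23}$$
where $\chi$ is a unit vector, orthogonal to $\phi$ because $U$ is an isometry.

*Step 3: The loss in $J$.* We have $DJ=|\dot r|^2=g^2+4\lambda^2q^2\to1$, and similarly $D_iJ_i\to1/2$. Hence $J_i/J\to1/2$. By (4), $(a+b)^2/(4ab)=S/(DJ)\to1$, so $a,b\sim\sqrt J$. Likewise $a_i,b_i\sim\sqrt{J/2}$.

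For each of the four outcomes of $(Z_1,Z_2)$, the ratio $Z^2/J$ therefore tends to $0$ or $2$. By (3),
$$1-|\widehat R|^2=D\Big(1+\frac{aZ}{J_+}\Big)\Big(1-\frac{bZ}{J_+}\Big)=D\big(\pm1+o(1)\big).$$
Since $D\to0$, every outcome has $(1-|\widehat R|)^2=(1+o(1))D^2/4$. Proposition 3 gives
$$J_+-J\ge(1+o(1))\,J_+D/4\to\tfrac14.$$
This is the second claim in (17).

*Step 4: The loss in $S$.* Since $J\sim1/(4\lambda)$, it remains to show that $\liminf(1-T)/\lambda\ge2$. We may assume that this ratio has a finite limit. By (19), $\Delta|10\rangle$ and $\Delta|01\rangle$ are then bounded, and
$$\frac{1-T}\lambda\ge(1-o(1))\Big(\big\|\Delta|+\rangle\big\|^2+\big\|\Delta|-\rangle\big\|^2\Big).\tag{24}$$

The numbers $q,q_1,q_2$ are bounded. Otherwise, divide $\Delta|10\rangle$ and $\Delta|01\rangle$ by $\max(|q|,|q_1|,|q_2|)$ and take a limit. This gives (21) for some nonzero triple $(u,u_1,u_2)$. But by (23), neither $U|10\rangle$ nor $U|01\rangle$ is an eigenvector of $\Pi$, so (21) has only the zero solution.

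We may thus assume that $L,K,\Delta$ converge, with
$$\bar L=\begin{pmatrix}0&1\\1&\bar q\end{pmatrix},\qquad\bar\Delta=\bar LU-U\bar K.$$
By (23),
$$\bar\Delta|+\rangle=U\big(|00\rangle+\bar q\,|+\rangle-\bar K|+\rangle\big).$$
This vector has norm at least $1$, because $\langle11|\bar K|+\rangle=(\bar g_1+\bar g_2)/\sqrt2=1$.

Finally, $\bar g_1=\bar g_2$ implies that $\bar K|-\rangle$ lies in the span of $|+\rangle$ and $|-\rangle$. The unit vector $\bar LU|-\rangle=|1\rangle\otimes\chi$ is orthogonal to both $U|+\rangle$ and $U|-\rangle$. Hence $\bar\Delta|-\rangle$ also has norm at least $1$. The right side of (24) therefore has limit at least $2$, which proves the last claim in (17). ∎

## References

[1] Z. Zhang, A. Pezeshki, W. Moran, S. D. Howard, and E. K. P. Chong, "Error probability bounds for balanced binary relay trees," arXiv:1105.1187, 2011.

[2] J. A. Gubner, E. K. P. Chong, and L. L. Scharf, "Aggregation and compression of distributed binary decisions in a wireless sensor network," in *Proc. IEEE Conf. Decision and Control*, 2009.

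[3] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939, 2011.

[4] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, 1956.

[5] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, 1984.

[6] R. B. Boppana, "Amplification of probabilistic Boolean formulas," in *Proc. IEEE Symp. Foundations of Computer Science*, 1985.

[7] M. Dubiner and U. Zwick, "Amplification by read-once formulas," *SIAM J. Comput.*, vol. 26, 1997.

[8] A. Cosentino, R. Kothari, and A. Paetznick, "Dequantizing read-once quantum formulas," arXiv:1304.5164, 2013.

[9] S. Aaronson and A. Drucker, "Advice coins for classical and quantum computation," arXiv:1101.5355, 2011.

[10] R. Blume-Kohout, S. Croke, and M. Zwolak, "Quantum data gathering," *Sci. Rep.*, vol. 3, 1800, 2013.

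[11] J. M. Renes, "Belief propagation decoding of quantum channels by passing quantum messages," arXiv:1607.04833, 2016.

[12] R. J. Tang *et al.*, "Compressing quantum Fisher information," arXiv:2602.09358, 2026.

[13] K. Matsumoto, "Reverse estimation theory, complementarity between RLD and SLD, and monotone distances," arXiv:quant-ph/0511170, 2005.

[14] D. Petz, "Monotone metrics on matrix spaces," *Linear Algebra Appl.*, vol. 244, 1996.

[15] I. Marvian, "Coherence distillation machines are impossible in quantum thermodynamics," *Nat. Commun.*, vol. 11, 25, 2020.

[16] V. Jain, F. Koehler, J. Liu, and E. Mossel, "Accuracy-memory tradeoffs and phase transitions in belief propagation," arXiv:1905.10031, 2019.

[17] M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.
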